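# $K$-Level Policy Gradients on a Shared Batch Compute a Power Tower

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-Level Policy Gradient (KPG) lets each agent respond to the updated policies of its teammates. Its on-policy implementation uses one batch for all levels, so those policies are evaluated on the samples that trained them. We determine what this recursion computes in cooperative games with many agents and a small learning rate. The weight of each sample is a tower of exponentials in its own advantage, even though the policies barely move. For uniform binary policies and advantages $\pm1$, the recursion has a sharp transition at batch size $e\eta N/4$, where $\eta$ is the learning rate and $N$ is the number of agents. The tower makes learning optimistic. Adding agents whose actions affect nothing can lead a team to a better equilibrium, or to a strictly dominated action. Splitting the batch across levels removes this effect.

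## 1 Introduction

Agents that learn simultaneously usually respond to policies that their teammates are about to change. Reddi et al. [1] address this with KPG, which recomputes each agent's gradient $K$ times against the anticipated updates of the others. With exact gradients and a small learning rate, the levels converge to a mutually consistent update, the Generalized Semi-Proximal Point Method (GSPPM). Their on-policy algorithm, $K$-MAPPO, estimates every level by reweighting a single batch.

This raises a question: **when all levels share a batch, what are the agents anticipating?**

A sample with positive advantage makes each teammate slightly more likely to repeat its part of that sample. With batch size $M$, this changes each teammate's log-probability by an amount of order $\eta/M$. The changes all have the same sign, so their total is of order $\eta N/M$. The sample then receives more weight at the next level, where it reinforces itself again.

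In this work, we prove that this feedback is the leading effect of recursion when $N$ is much larger than $M$. We first show that true anticipation changes the gradient by only $O(\eta)$, uniformly in $N$ and $K$. We then identify the weight of every sample at every level, and locate the batch size at which the GSPPM breaks down. Finally, we derive the resulting learning dynamics and give a corrected estimator.

## 2 Related works

**Recursive reasoning and joint importance ratios.** Liu and Pavel [2] introduce level-$k$ gradient play for minimax games, and [1] extends it to $N$ players. The theory in [1] concerns exact gradients. Products of teammates' ratios also appear in CoPPO [3] and HAPPO [4]. Wu et al. [3], Le and Ta [5], and Zhao and Li [6] show that their variance can grow exponentially with $N$. These calculations hold the updated policy fixed, in which case the ratio has mean one. For the updates studied here, that variance is $O(\eta^2N/M)$. We show that the recursion already changes character when $\eta N/M$ is of order one, where this variance tends to zero.

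**Sample reuse.** Reuse is known to bias importance sampling [7]. The closest result is that of Ying et al. [8], who prove that one gradient step makes the same batch overestimate the return, and who bound this bias. Jain et al. [9] correct same-sample off-policy evaluation with an Onsager term. Our results give the form of the distortion through all levels, its critical point, and its effect on learning. The proof uses leave-one-out sequences in the manner of Ma et al. [10].

**Optimism.** Optimistic [11] and risk-seeking [12] policy gradients deliberately favor good outcomes to improve coordination. Their vulnerability to random rewards is known [11]. We show that shared-batch KPG produces such a rule without being designed to.

## 3 Preliminaries

We consider a cooperative Markov game with $N$ agents and finite action sets. Agent $i$ has a policy $\pi_{\theta_i}$ with its own parameter block. A sample $z=(s,\boldsymbol a,A)$ consists of a state, actions drawn independently given that state, and a common advantage estimate $A$. The state distribution is arbitrary, and $A$ may be random given $(s,\boldsymbol a)$.

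For a parameter increment $\Delta=(\Delta_1,\dots,\Delta_N)$, define
$$
\psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i|s),\qquad
\ell_i(\Delta)=\log\frac{\pi_{\theta_i+\Delta_i}(a_i|s)}{\pi_{\theta_i}(a_i|s)}.
$$
Write $\psi=(\psi_1,\dots,\psi_N)$, $\ell=\sum_i\ell_i$ and $\ell_{-i}=\ell-\ell_i$. A batch consists of independent samples $z_1,\dots,z_M$, and a subscript $b$ denotes evaluation at $z_b$. Norms are Euclidean or operator norms.

PPO clipping discards a sample's gradient when its log-ratio leaves an interval $I(A)$ whose interior contains $0$. Let $\chi(A,u)=\mathbf 1\{u\in I(A)\}$. For clip range $\kappa$, the usual intervals are $(-\infty,\log(1+\kappa)]$ for $A\ge0$ and $[\log(1-\kappa),\infty)$ for $A<0$. The objective printed in [1] uses the first interval for both signs. We allow either convention, as well as the unclipped case $I=\mathbb R$.

## 4 $K$-level policy gradients on a shared batch

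The exact recursion starts from $\bar\Delta^{(0)}=0$ and is
$$
\bar\Delta^{(k+1)}=\eta\, g(\bar\Delta^{(k)}),\qquad g_i(\Delta)=\mathbb E\big[A\,e^{\ell_{-i}(\Delta)}\psi_i\big]. \tag{1}
$$
In a one-step game this is KPG itself. In general it is KPG applied to the unclipped surrogate of [1].

Taking one gradient step per level on the empirical $K$-MAPPO objective gives the **shared-batch recursion**, with $\Delta^{(0)}=0$:
$$
\Delta_i^{(k+1)}=\frac\eta M\sum_{b=1}^M A_b\,\chi\big(A_b,\ell_{b,-i}(\Delta^{(k)})\big)\,e^{\ell_{b,-i}(\Delta^{(k)})}\,\psi_{b,i}. \tag{2}
$$
The algorithm then sets $\theta\leftarrow\theta+\Delta^{(K)}$ and draws a new batch.

### 4.1 Theoretical analysis

In this section, we compare (1) with (2). All proofs are in the Appendix, and the following assumption holds throughout.

**Assumption 4.1.** *The advantage satisfies $|A|\le1$. Each $\log\pi_{\theta_i}(a_i|s)$ is twice continuously differentiable in $\theta_i$, with gradient and Hessian of norm at most $1$.*

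After rescaling, this covers tabular softmax policies and log-linear policies with bounded features. We first measure true anticipation.

**Theorem 4.2.** *If $\eta\le1/12$, then for every $N$ and $k\ge0$,*
$$
\|\bar\Delta^{(k+1)}-\bar\Delta^{(k)}\|\le\eta(6\eta)^k,\qquad \|\bar\Delta^{(k+1)}/\eta-g(0)\|\le12\eta .
$$

Thus, in the cooperative setting, the exact recursion does not need the learning rate of order $1/N$ assumed in [1]. At every depth, its direction is within $O(\eta)$ of the ordinary policy gradient.

To describe (2), define the **self-influence** of a sample by
$$
x=\frac\eta M\,A\,\|\psi\|^2 ,
$$
and attach to the sample the scalar recursion
$$
u_0=0,\qquad w_{k+1}=\chi(A,u_k)\,e^{u_k},\qquad u_{k+1}=x\,w_{k+1}. \tag{3}
$$
Without clipping, $w_k=T_k(x)$, where
$$
T_1(x)=1,\qquad T_2(x)=e^{x},\qquad T_3(x)=e^{xe^{x}},\qquad T_{k+1}(x)=(e^x)^{T_k(x)}.
$$
This is the power tower with base $e^x$. For a failure probability $\delta\in(0,1)$, put
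$$
L=\log(8M/\delta),\qquad \sigma=\eta\sqrt{\max\{N/M,\,L\}},\qquad \varepsilon=\sigma\sqrt L .
$$
If $\eta N/M$ stays bounded, then $\varepsilon\to0$ whenever $\eta L\to0$.

**Theorem 4.3 (Power tower).** *For every $K$ and $\Lambda\ge1$ there are $C,\varepsilon_0>0$, depending only on $K$ and $\Lambda$, with the following property. Suppose $\eta N/M\le\Lambda$ and $\varepsilon\le\varepsilon_0$. With probability at least $1-\delta$, the unclipped recursion satisfies, for all $1\le k\le K$,*
$$
\max_{b,i}\big|\ell_{b,-i}(\Delta^{(k)})-u_k(z_b)\big|\le C\varepsilon,\qquad \|\Delta^{(k)}\|\le C\sigma, \tag{4}
$$
$$
\max_i\Big\|\frac{\Delta_i^{(k)}}\eta-\frac1M\sum_bA_b\,w_k(z_b)\,\psi_{b,i}\Big\|\le C\varepsilon. \tag{5}
$$
*With clipping, the same holds at level $k$ provided every $u_j(z_b)$ with $1\le j<k$ is more than $C\varepsilon$ from the boundary of $I(A_b)$.*

To leading order, the weight of a sample depends only on that sample, whatever the interactions in the game. On a *fresh* sample, the same ratio has mean one and variance $O(\sigma^2)$, by (4) and (9) below.

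Clipping changes the feedback but does not remove it. Let $c=\log(1+\kappa)\le1$. If $x>ce^{-c}$, then $xe^u>u$ on $[0,c]$. Hence $u_k$ climbs past $c$, the sample is discarded, and $u_k$ returns to zero. The weights (3) are then periodic in the depth.

We next let the depth grow. By Euler's theorem [13], $T_k(x)$ converges exactly when $-e\le x\le1/e$. In that case $xT_k(x)\to-W(-x)$, where $W$ is the principal branch of the Lambert function.

**Theorem 4.4 (Transition at $1/e$).** *Consider the unclipped recursion with $\eta N/M\le\Lambda$, and fix $\gamma\in(0,1/e)$. Each statement below holds with probability at least $1-\delta$.*

*(a) Let $\varepsilon\le\varepsilon_0(\Lambda,\gamma)$. If every $x_b$ lies in $[-e+\gamma,\,1/e-\gamma]$, then (4) and (5) hold for all $k\ge1$ with one constant $C(\Lambda,\gamma)$. The iterates converge geometrically to a fixed point of (2), whose log-ratios are within $C\varepsilon$ of $-W(-x_b)$.*

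*(b) Let $\eta\le\eta_0$. Suppose that $\|\psi_b\|^2\ge\gamma N$ for all $b$, and that $x_b\ge1/e+\gamma$ for at least $\gamma M$ samples. Then (2) has no fixed point with $\|\Delta\|\le r$, and its iterates leave this ball within $C+\log^*(1/\eta)$ levels. Here $\eta_0,r,C>0$ depend only on $\Lambda,\gamma,\delta$, and $\log^*$ is the iterated logarithm.*

For example, take uniform logistic policies on two actions, with $A=\pm1$ equally likely. Then $x=\pm\eta N/(4M)$. As $\eta\log M\to0$ and $M\to\infty$, the critical batch size is
$$
M_*=e\eta N/4 .
$$
A fixed factor above $M_*$, the sampled GSPPM exists and has norm $O(\sqrt\eta)$. A fixed factor below $M_*$, it is absent from a ball whose radius does not shrink with $\eta$. The exact recursion converges on both sides.

### 4.2 Illustrative example

We now show that the tower changes what is learned. Consider a one-step game with actions $a_i\in\{0,1\}$ and policies $p_i=\Pr(a_i=1)=1/(1+e^{-\theta_i})$. The law of the reward $R\in[0,1]$ is fixed and depends only on the first $n$ agents, whose initial parameters are also fixed. The remaining agents are *bystanders*: they start at $\theta_j=0$ and follow the same algorithm, but their actions affect nothing. We use $A=R-J$, where $J=\mathbb E_\theta R$.

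**Theorem 4.5 (Optimistic dynamics).** *Fix $K$, and let $\eta\to0$, $M\to\infty$, $\eta\log M\to0$ and $\eta N/(4M)\to\beta\in(0,\infty)$. Under unclipped shared-batch KPG, the first $n$ parameters after $\lfloor t/\eta\rfloor$ updates converge in probability, uniformly for bounded $t$, to the solution of*
$$
\dot\theta_i=\mathbb E_\theta\big[U_K(A)\,(a_i-p_i)\big],\qquad U_K(A)=A\,T_K(\beta A). \tag{6}
$$
*The same holds with clip range $\kappa=0.2$ if $\beta\le0.15$. Exact KPG, at every depth, converges to (6) with $U_1(A)=A$ in place of $U_K$.*

For $K\ge2$, the function $U_K$ amplifies positive advantages and damps negative ones. Appendix B verifies two consequences for every $K\ge2$.

**Better coordination.** Let $n=2$, with reward $1$ at $(1,1)$, reward $1/2$ at $(0,0)$, and reward $0$ otherwise. Start from $p_1=p_2=p$. The limiting dynamics of exact KPG reach the inferior equilibrium whenever $p<1/3$. For every $\beta>0$, the dynamics (6) reach the optimum for all $p>p_*$, for some $p_*<1/3$.

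**A dominated action.** Let $n=1$. Action $0$ pays $v$ with certainty, while action $1$ pays $1$ with probability $q<v$ and $0$ otherwise. There is nothing to anticipate, and exact KPG learns action $0$. The dynamics (6) converge to action $1$ from every initial parameter in each of these cases:

1. $0<\beta\le1$, $q=1/2$ and $v=1/2+\beta/30$.
2. $0<q<1/2$, $v=1-q$ and $\beta\ge q^{-1}\log(2/q^2)$.

The first case includes the clipped algorithm when $\beta\le0.15$. In the second, bystanders cost the team a return of $1-2q$, which can be nearly the whole reward range.

### 4.3 Algorithmic implementation without self-influence

The feedback arises because a sample helps to set its own weight. Standard sample splitting prevents this without additional environment interactions.

> **Algorithm 1: Split-batch KPG**
>
> 1. Divide the batch into $K$ equal folds, and set $\hat\Delta^{(0)}=0$.
> 2. For $k=1,\dots,K$, obtain $\hat\Delta^{(k)}$ from $\hat\Delta^{(k-1)}$ by the unclipped update (2), averaging over fold $k$ only. If $k<K$, project the result onto the unit ball.
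> 3. Return $\theta+\hat\Delta^{(K)}$.

**Theorem 4.6.** *Let $\eta\le1/12$ and $Z=(\hat\Delta^{(K)}-\bar\Delta^{(K)})/\eta$. For a universal constant $C$,*
$$
\|\mathbb EZ\|\le CK\frac{\eta^2N}M,\qquad \max_i\mathbb E\|Z_i\|^2\le CK\,\frac{1+\eta^2N}M .
$$

The controlling quantity is now $\eta^2N/M$ instead of $\eta N/M$. Both errors vanish throughout the regime of Theorem 4.5.

## 5 Conclusion and discussion

On a shared batch, $K$-level reasoning in a large team reweights each sample by a power tower of its advantage. This law determines a critical batch size for the GSPPM and turns the recursion into an optimistic learning rule. Improved coordination under recursion therefore need not come from anticipation. Comparing teammates' ratios on training and held-out samples offers a way to separate the two effects.

**Limitations.** We assume separate parameter blocks, independent samples, bounded scores and one plain gradient step per level. The results do not cover parameter sharing, Adam, or the off-policy variants in [1], and we do not claim that the benchmarks there lie in our regime. Theorem 4.5 takes the small-step limit before the long-time limit. We report no experiments.

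## References

[1] A. Reddi, G. Tiboni, J. Peters, C. D'Eramo. $K$-level policy gradients for multi-agent reinforcement learning. arXiv:2509.12117, 2025.

[2] Z. Liu, L. Pavel. Recursive reasoning in minimax games: A level $k$ gradient play method. *NeurIPS*, 2022.

[3] Z. Wu et al. Coordinated proximal policy optimization. *NeurIPS*, 2021.

[4] J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

[5] B. G. Le, V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

[6] Z. Zhao, S. Li. Aggregate in the advantage, not the ratio: A canonical-form analysis of cooperative multi-agent policy optimization. arXiv:2607.17924, 2026.

[7] A. Swaminathan, T. Joachims. The self-normalized estimator for counterfactual learning. *NeurIPS*, 2015.

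[8] C. Ying, Z. Hao, X. Zhou, H. Su, D. Yan, J. Zhu. On the reuse bias in off-policy reinforcement learning. *IJCAI*, 2023.

[9] S. Jain, G. Braun, M. Imaizumi. High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794, 2026.

[10] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.

[11] W. Zhao et al. Optimistic multi-agent policy gradient. *ICML*, 2024.

[12] R. Zhang, N. Li, A. Ozdaglar, J. Shamma, G. Zardini. Optimism as risk-seeking in multi-agent reinforcement learning. arXiv:2509.24047, 2025.

[13] R. A. Knoebel. Exponentials reiterated. *American Mathematical Monthly*, 88:235–252, 1981.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

Assumption 4.1 gives
$$
|\ell_i(\Delta)|\le\|\Delta_i\|,\qquad |\ell(\Delta)-\psi\cdot\Delta|\le\tfrac12\|\Delta\|^2,\qquad \|\nabla\ell(\Delta)-\psi\|\le\|\Delta\|. \tag{7}
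$$
In particular, $|\ell_{-i}(\Delta)-\psi\cdot\Delta|\le2\|\Delta\|$ on the unit ball. Given the state, the scores are independent and centered. Hoeffding's lemma therefore gives, for fixed $\xi$,
$$
\mathbb E\,e^{\psi\cdot\xi}\le e^{\|\xi\|^2/2}. \tag{8}
$$
Applying (7) and (8) with block $i$ set to zero gives, for fixed $\Delta$,
$$
\mathbb E\,e^{2\ell_{-i}(\Delta)}\le e^{3\|\Delta\|^2}. \tag{9}
$$

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *We have $\|g(0)\|\le1$. If $\Delta$ and $\Delta+\xi$ lie in the unit ball, then*
$$
\|Dg(\Delta)\|\le6,\qquad \|g(\Delta+\xi)-g(\Delta)-Dg(\Delta)\xi\|\le10\|\xi\|^2 .
$$

*Proof.* For a unit vector $y$, write
$$
y\cdot g(\Delta)=\mathbb E[Ae^{\ell}F],\qquad F=\sum_ie^{-\ell_i}\,y_i\cdot\psi_i .
$$
Let $\mathbb E_\Delta$ draw actions from the policies at $\theta+\Delta$, keeping the state distribution fixed. Under $\mathbb E_\Delta$, the summands of $F$ are conditionally independent and centered, and they are bounded by $e\|y_i\|$. Hence $\mathbb E_\Delta F^2\le e^2$. At $\Delta=0$ this bound is $1$, which proves the first claim.

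Let primes denote derivatives in a unit direction. Under $\mathbb E_\Delta$, $\ell'$ is also a conditionally independent centered sum, whose termwise bounds have squares summing to at most $1$. Thus $\mathbb E_\Delta\ell'^2\le1$ and $\mathbb E_\Delta\ell'^4\le3$. Also $|\ell''|\le1$, $|F'|\le e$ and $|F''|\le2e$. The first two derivatives of $y\cdot g$ are therefore bounded in absolute value by
$$
\mathbb E_\Delta|\ell'F+F'|\le2e<6,
$$
$$
\mathbb E_\Delta|(\ell'^2+\ell'')F+2\ell'F'+F''|\le(\sqrt3+5)e<20 .
$$
Taylor's theorem completes the proof. ∎

Since $6\eta\le1/2$, induction gives $\|\bar\Delta^{(k+1)}-\bar\Delta^{(k)}\|\le\eta(6\eta)^k$ and $\|\bar\Delta^{(k)}\|\le2\eta$. Hence $\|g(\bar\Delta^{(k)})-g(0)\|\le12\eta$. ∎

### A.2 Proof of Theorem 4.3

We first show that distinct samples interact weakly. Let $\Psi$ be the matrix with rows $\psi_b$, and let $O$ be $\Psi\Psi^\top$ with its diagonal set to zero.

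**Lemma A.2.** *Let $H=M\log9+\log(4/\delta)$. With probability at least $1-\delta/2$,*
$$
\|O\|\le2\big(\sqrt{8NH}+8H\big).
$$

*Proof.* Fix a unit vector $y\in\mathbb R^M$, and set
$$
S_b=\sum_{c\le b}y_c\psi_c,\qquad Q_b=\|S_b\|^2-\sum_{c\le b}y_c^2\|\psi_c\|^2 .
$$
Then $Q_M=y^\top Oy$ and $Q_b-Q_{b-1}=2y_b\,\psi_b\cdot S_{b-1}$. Stop this martingale when $|Q_b|\ge t$ first holds. Until then, $\|S_{b-1}\|^2\le N+t$. By (8), the stopped martingale is sub-Gaussian with variance proxy $4(N+t)$, so
$$
\Pr(|Q_M|\ge t)\le2\exp\Big(-\frac{t^2}{8(N+t)}\Big).
$$
For $t=\sqrt{8NH}+8H$ this is at most $2e^{-H}$. The unit sphere has a $1/4$-net of size at most $9^M$, and $\|O\|$ is at most twice the maximum of $|y^\top Oy|$ on that net [14, Chapter 4]. A union bound finishes the proof. ∎

If $N<ML$, add agents with a single action until $N=\lceil ML\rceil$. This changes neither (2) nor (3). It changes $\sigma$ and $\varepsilon$ by at most a factor $\sqrt2$, and it preserves $\eta N/M\le\Lambda$ for small $\varepsilon_0$. We may thus assume $N\ge ML$, so that $\sigma=\eta\sqrt{N/M}$ and $\eta\le\sigma\le\varepsilon$. Since $H\le3ML$, the event of Lemma A.2 gives
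$$
\|\Psi\|\le C\sqrt N,\qquad \frac\eta M\|O\|\le C\varepsilon. \tag{10}
$$

For $\alpha\in[-1,1]^M$, define
$$
\Phi_\alpha(\Delta)_i=\frac\eta M\sum_c\alpha_c\,e^{\ell_{c,-i}(\Delta)}\psi_{c,i},\qquad y_c=\alpha_ce^{\ell_c(\Delta)},\qquad Y=\max_c|y_c| .
$$
On the unit ball, $|e^{-\ell_{c,i}}-1|\le2\|\Delta_i\|$. Summing squares over blocks gives
$$
\Big\|\Phi_\alpha(\Delta)-\frac\eta M\Psi^\top y\Big\|\le2\eta\,\frac{\|y\|}{\sqrt M}\,\|\Delta\|. \tag{11}
$$

**Lemma A.3.** *Under (10), for $\|\Delta\|\le1$:*

1. *$\|\Phi_\alpha(\Delta)\|\le C\sigma Y$.*
2. *$\|D\Phi_\alpha(\Delta)\|\le\max_c\frac\eta M\|\psi_c\|^2|y_c|+C\varepsilon Y$.*
3. *If $\alpha_b=0$, then $\|D\Phi_\alpha(\Delta)\psi_b\|\le C\varepsilon Y\sqrt N$.*

*Proof.* Part 1 follows from (10) and (11). Put $G=\frac\eta M\Psi^\top\operatorname{diag}(y)\Psi$. For a unit vector $\xi$, block $i$ of $(D\Phi_\alpha-G)\xi$ equals
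$$
\frac\eta M\sum_cy_c\psi_{c,i}\Big[(\nabla\ell_c-\psi_c)\cdot\xi+(e^{-\ell_{c,i}}-1)\nabla\ell_c\cdot\xi-e^{-\ell_{c,i}}\nabla\ell_{c,i}\cdot\xi_i\Big].
$$
The first term in brackets does not depend on $i$ and has absolute value at most $1$. Its total contribution has norm at most $\eta Y\|\Psi\|/\sqrt M$. In block $i$, the second term contributes at most $2\eta Y\|\Delta_i\|(\|\Psi\|/\sqrt M+1)$, and the third at most $e\eta Y\|\xi_i\|$. Hence $\|D\Phi_\alpha-G\|\le C\sigma Y$.

With $P=\operatorname{diag}(|y_c|^{1/2})$, we have $\|G\|\le\frac\eta M\|P\Psi\Psi^\top P\|$. Separating the diagonal of $\Psi\Psi^\top$ from $O$ proves part 2.

If $y_b=0$, then $\operatorname{diag}(y)\Psi\psi_b$ equals $\operatorname{diag}(y)$ times column $b$ of $O$. Thus $\|G\psi_b\|\le\frac\eta M\|\Psi\|Y\|O\|$, which proves part 3. ∎

**Leave-one-out sequences.** We temporarily freeze the clipping decisions at the values predicted by (3). Let $\Phi_k=\Phi_\alpha$ with $\alpha_c=A_c\chi(A_c,u_k(z_c))$, and let $\Phi_k^b$ be the same map with $\alpha_b=0$. Starting from zero, define
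$$
\Delta^{(k+1)}=\Phi_k(\Delta^{(k)}),\qquad \Gamma_b^{(k+1)}=\Phi_k^b(\Gamma_b^{(k)}).
$$
The sequence $\Gamma_b$ is independent of $z_b$. With $w_0=0$, define the remainder $E_b^{(k)}$ by
$$
\Delta^{(k)}=\Gamma_b^{(k)}+o_b^{(k)}+E_b^{(k)},\qquad o_b^{(k)}=\frac\eta MA_bw_k(z_b)\psi_b .
$$
The middle term is the predicted contribution of sample $b$, and $\psi_b\cdot o_b^{(k)}=u_k(z_b)$. We track
$$
\zeta_k=\max_b\max\{\|\Delta^{(k)}\|,\|\Gamma_b^{(k)}\|\},\qquad \nu_k=\max_b|\psi_b\cdot\Gamma_b^{(k)}|,\qquad \rho_k=\sqrt N\max_b\|E_b^{(k)}\| .
$$
Then
$$
|\psi_b\cdot\Delta^{(k)}-u_k(z_b)|\le\nu_k+\rho_k. \tag{12}
$$
Let $m_k=\max_b|u_k(z_b)|$. Let $d_k$ be the largest norm of an increment from level $k-1$ to level $k$ among $\Delta,\Gamma_1,\dots,\Gamma_M$.

By independence and (8), the inner product of $\psi_b$ with the $j$th increment of $\Gamma_b$ exceeds, in absolute value, $\sqrt{2jL}$ times that increment's norm with probability at most $2e^{-jL}$. Since $\sum_{j\ge1}2Me^{-jL}\le\delta/2$, with probability at least $1-\delta/2$,
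$$
\nu_k\le\sum_{j=1}^k\sqrt{2jL}\,d_j\qquad\text{for all }k. \tag{13}
$$
The rest of the argument is deterministic given (10) and (13). Call level $k$ *$\tau$-accurate* if $\zeta_k+\nu_k+\rho_k\le\tau$.

**Lemma A.4.** *Suppose $m_j\le V$ for $j\le k+1$. There are $C,\tau_0>0$, depending only on $\Lambda$ and $V$, such that if $\varepsilon\le\tau\le\tau_0$ and level $k$ is $\tau$-accurate, then*
$$
\zeta_{k+1}\le C\sigma,\qquad \rho_{k+1}\le(m_{k+1}+C\tau)\rho_k+C(\varepsilon+\nu_k+\zeta_k). \tag{14}
$$
*If there is no clipping and level $k-1$ is also $\tau$-accurate, then*
$$
d_{k+1}\le(\max\{m_k,m_{k+1}\}+C\tau)\,d_k. \tag{15}
$$

*Proof.* Drop the level superscript $k$. Consider the segment from $\Gamma_b$ to $\Gamma_b+o_b$, followed by the segment from $\Gamma_b+o_b$ to $\Delta$. Since $\|o_b\|\le e^V\sigma$, all their points have norm at most $C\tau$, which is at most $1$ for small $\tau_0$.

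We have $|\psi_c\cdot E_b|\le\rho_k$ for all $c$. By (10), we also have $|\psi_c\cdot o_b|\le C\varepsilon$ for $c\ne b$. Thus (7) and (12) give
$$
|\ell_c-u_k(z_c)|\le C\tau
$$
for every $c$ on the second segment, and for every $c\ne b$ on the first. For these indices,
$$
|y_c|\le C,\qquad \frac\eta M\|\psi_c\|^2|y_c|\le|u_{k+1}(z_c)|\,e^{C\tau}\le m_{k+1}+C\tau .
$$
Lemma A.3(1) now bounds $\zeta_{k+1}$. Next, decompose
$$
\begin{aligned}
E_b^{(k+1)}={}&\big[\Phi_k(\Delta)-\Phi_k(\Gamma_b+o_b)\big]+\big[\Phi_k^b(\Gamma_b+o_b)-\Phi_k^b(\Gamma_b)\big]\\
&+\big[(\Phi_k-\Phi_k^b)(\Gamma_b+o_b)-o_b^{(k+1)}\big].
\end{aligned}
$$
By Lemma A.3(2), the first bracket has norm at most $(m_{k+1}+C\tau)\|E_b\|$. By Lemma A.3(3), the second has norm at most $C\varepsilon\eta\sqrt N/M$. Block $i$ of the third is
$$
\frac\eta M\alpha_b\psi_{b,i}\big(e^{\ell_{b,-i}(\Gamma_b+o_b)}-e^{u_k(z_b)}\big).
$$
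The two exponents differ by at most $\nu_k+2\|\Gamma_b+o_b\|$. The third bracket therefore has norm at most $C(\nu_k+\zeta_k+\sigma)\eta\sqrt N/M$. Multiplying by $\sqrt N$ and using $\eta N/M\le\Lambda$ proves (14).

For (15), consider the segment between $\Gamma_b^{(k-1)}$ and $\Gamma_b^{(k)}$. Linearity of the inner product with $\psi_c$, together with (7), gives $\ell_c\le\max\{u_{k-1}(z_c),u_k(z_c)\}+C\tau$ there for $c\ne b$. The same holds for all $c$ between $\Delta^{(k-1)}$ and $\Delta^{(k)}$. Without clipping the maps do not depend on $k$, so Lemma A.3(2) proves (15). ∎

**Completing the induction.** Since $m_{j+1}\le\Lambda e^{m_j}$, we can choose $V$ depending only on $K$ and $\Lambda$. Level $0$ is $\tau_0$-accurate.

Suppose that all levels through $k<K$ are $\tau_0$-accurate. For $j\le k+1$, (14) gives $\zeta_j\le C\sigma$, and hence $d_j\le2C\sigma$. Then (13) gives $\nu_j\le C'\varepsilon$, and iterating (14) gives $\rho_j\le C'\varepsilon$, where $C'$ depends only on $K$ and $\Lambda$. For small $\varepsilon_0$, level $k+1$ is therefore $\tau_0$-accurate.

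Now (7) and (12) prove (4) for the frozen recursion. Substituting (4) at level $k-1$ into $\Phi_{k-1}$ proves (5). Finally, the frozen and actual clipping decisions agree at level $0$. By (4) and induction, they continue to agree under the stated boundary condition, so the two recursions coincide through level $k$. ∎

### A.3 Proof of Theorem 4.4

**Part (a).** For $0\le x\le1/e-\gamma$, induction gives $0\le u_k\le ex\le1-e\gamma$.

For $-e+\gamma\le x\le0$, we have $u_k\in[x,0]$. The map $u\mapsto xe^u$ is nonincreasing, so the even and odd subsequences are monotone. By Euler's theorem and Dini's theorem, both converge uniformly to $-W(-x)$, whose absolute value is at most $W(e-\gamma)<1$.

Thus $m_k\le e$ for all $k$, and there are $k_0$ and $q<1$, depending only on $\gamma$, such that $m_k\le q$ for $k\ge k_0$. Apply Lemma A.4 with $V=e$, and fix $\tau\le\tau_0$ so that $q'=q+C\tau<1$.

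Suppose that all levels through $k$ are $\tau$-accurate. The multipliers in (14) and (15) are always at most $e+1$, and they are at most $q'$ from level $k_0$ on. Since $d_1\le C\sigma$, we obtain $d_j\le C'\sigma(q')^j$ for $j\le k+1$. Then (13) and (14) give $\nu_j,\rho_j\le C''\varepsilon$, with constants independent of $k$.

For small $\varepsilon_0$, level $k+1$ is $\tau$-accurate, so these bounds hold at all levels. The increments decay geometrically, and the limit is a fixed point by continuity. The remaining claims follow from (7) and (12) as before.

**Part (b).** Here we add no agents, and constants may depend on $\Lambda,\gamma,\delta$. Some $x_b$ exceeds $1/e$, so $M\le e\eta N$. On the event of Lemma A.2, for small $\eta$,
$$
\|O\|\le C\sqrt{NM}\le\gamma N/2 .
$$
The eigenvalues of $\Psi\Psi^\top$ therefore lie in $[\gamma N/2,\,2N]$.

Take $\alpha_b=A_b$, and suppose that both $\Delta$ and $\Delta'=\Phi_\alpha(\Delta)$ have norm at most $r\le1$. Put $\bar y=\|y\|/\sqrt M$ and $\sigma_0=\eta\sqrt{N/M}$. By (11),
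$$
r\ge\big(\sigma_0\sqrt{\gamma/2}-2\eta\big)\bar y .
$$
Since $\eta/\sigma_0\le\sqrt{e\eta}$, this gives $\sigma_0\bar y\le Cr$ for small $\eta$. Applying $\Psi$ to the vector in (11) then yields
$$
\frac1{\sqrt M}\Big\|\Psi\Delta'-\big(x_be^{\ell_b(\Delta)}\big)_b\Big\|\le\frac\eta M\|O\|\bar y+\frac{2\eta\|\Psi\|}{\sqrt M}\bar y\le Cr .
$$

Let $t(\Delta)$ be the average of $\ell_b(\Delta)$ over the samples with $x_b\ge1/e+\gamma$. There are at least $\gamma M$ of them. The Cauchy–Schwarz inequality, (7) and Jensen's inequality give
$$
t(\Delta')\ge(1/e+\gamma)\,e^{t(\Delta)}-Cr .
$$
Set $a=\log(1+e\gamma)<1$, and choose $r$ so that $Cr\le a/2$. Since $(1/e+\gamma)e^t=e^{t+a-1}\ge t+a$,
$$
t(\Delta')\ge\max\big\{t(\Delta)+a/2,\ e^{t(\Delta)-1}-1\big\}. \tag{16}
$$
The first bound excludes a fixed point in the ball.

If the iterates stay in the ball, the same bound takes $t$ from $0$ to at least $3$ within $\lceil6/a\rceil$ levels. From then on, the second bound gives $t(\Delta')-2\ge e^{t(\Delta)-2}$. Throughout the ball, however,
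$$
t(\Delta)\le\frac{\|\Psi\|}{\sqrt{\gamma M}}+\frac12\le\sqrt{\frac{2\Lambda}{\gamma\eta}}+\frac12\le\frac1\eta
$$
for small $\eta$. The iterates must therefore leave within $C+\log^*(1/\eta)$ levels. ∎

### A.4 Proof of Theorem 4.5

Fix a time horizon $t_1$. Apply Theorem 4.3 at each of the $\lceil t_1/\eta\rceil$ updates, conditionally on the past, with $\delta=\eta^2$. Then $\varepsilon\to0$, $\sigma=\eta\sqrt{N/M}$ eventually, and the total failure probability is $O(\eta)$.

Outside this failure event, each update has norm $O(\sigma)$. Throughout the run we thus have
$$
\|\theta\|=O\big(1+\sqrt{N/M}\big)=o(\sqrt N).
$$
Since $\psi_i=(a_i-\frac12)-(p_i-\frac12)$ and $|p_i-\frac12|\le|\theta_i|/4$, every sample satisfies
$$
\big|\|\psi\|-\sqrt N/2\big|\le\|\theta\|/4 .
$$
Hence $x=\beta A+o(1)$ uniformly.

With clipping, we obtain these bounds by induction over updates. If $\beta\le0.15$, then $0.15\,e^{0.18}<0.18$ shows that $|u_k|\le0.18<\log1.2$. The boundary condition of Theorem 4.3 therefore holds at the next update, and no sample is clipped.

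By (5), the increment of each of the first $n$ parameters is
$$
\eta\Big[\frac1M\sum_bU_K(A_b)\psi_{b,i}+o(1)\Big].
$$
The average is bounded. Its conditional mean is the right side of (6), which is a bounded Lipschitz function of the first $n$ parameters. By Doob's inequality, the accumulated centered terms have supremum $O(\sqrt\eta)$ in $L^2$. The discrete Grönwall inequality gives convergence to (6).

For exact KPG, Theorem 4.2 gives increments $\eta g_i(0)+O(\eta^2)$, and the same argument applies. ∎

### A.5 Proof of Theorem 4.6

Let $\xi_k=\hat\Delta^{(k)}-\bar\Delta^{(k)}$, and let $\tilde\xi_k$ be this difference before projection. Since $\|\bar\Delta^{(k)}\|\le1/2$,
$$
\|\xi_k\|\le\|\tilde\xi_k\|,\qquad \|\xi_k-\tilde\xi_k\|\le\big(\|\tilde\xi_k\|-\tfrac12\big)_+\le\tfrac12\|\tilde\xi_k\|^2 .
$$
Given the earlier folds, the gradient estimate on fold $k$ has mean $g(\hat\Delta^{(k-1)})$. By (9), its variance in each block is at most $e^3K/M$. Lemma A.1 therefore gives
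$$
\mathbb E\|\tilde\xi_k\|^2\le e^3K\eta^2N/M+\tfrac14\mathbb E\|\xi_{k-1}\|^2 .
$$
By induction, $\mathbb E\|\tilde\xi_k\|^2\le\omega:=27K\eta^2N/M$. Expanding $g$ at $\bar\Delta^{(k-1)}$ gives
$$
\|\mathbb E\xi_k\|\le\eta\big(6\|\mathbb E\xi_{k-1}\|+10\omega\big)+\omega/2,
$$
so $\|\mathbb E\xi_k\|\le8\omega/3$. The last level is not projected. Hence
$$
\|\mathbb EZ\|\le6\|\mathbb E\xi_{K-1}\|+10\omega\le26\omega,\qquad \mathbb E\|Z_i\|^2\le e^3K/M+36\omega .\qquad∎
$$

## B Details of the illustrative example

Fix $K\ge2$ and write $U=U_K$. By induction, each $T_k$ is at least $1$ and nondecreasing on $[0,\infty)$, at most $e$ on $[0,1/e]$, and in $(0,1]$ on $(-\infty,0]$. It follows that
$$
T_K(x)\ge e^{x-x'}T_K(x')\quad(x\ge x'\ge0),\qquad U(A)\ge A\quad(A\le0).
$$
In both examples, (6) reduces to $\dot\theta=p(1-p)B$, where $B$ is the difference between the conditional means of $U(A)$ under actions $1$ and $0$.

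**Better coordination.** By symmetry, the two policies remain equal. Here $J=p^2+(1-p)^2/2$ and
$$
B=pU(1-J)+(1-2p)U(-J)-(1-p)U(\tfrac12-J).
$$
With $U_1$ in place of $U$, this equals $B_1=(3p-1)/2$.

For $p\in[1/3,1/2]$ we have $J<1/2$. With $w=T_K(\beta(1-J))>1$,
$$
B\ge w\big[p(1-J)-(1-p)(\tfrac12-J)\big]-(1-2p)J=wB_1+(w-1)(1-2p)J>0 .
$$
For $p\in(1/2,1)$, the middle term of $B$ is nonnegative and $U(1-J)>\max\{0,U(\frac12-J)\}$, so again $B>0$. By continuity, $B>0$ on $(p_*,1)$ for some $p_*<1/3$.

**A dominated action.** Here $J\in[q,v]$ and
$$
B=qU(1-J)+(1-q)U(-J)-U(v-J).
$$
With $U_1$ in place of $U$, this equals $q-v<0$.

In case 1, we have $U(1-J)\ge(1-J)+\beta(1-J)^2$ and $U(v-J)\le e(v-J)$. Since $1-J\ge7/15$,
$$
B\ge\frac\beta2(1-J)^2-\Big(J-\frac12\Big)-e(v-J)\ge\beta\Big(\frac{49}{450}-\frac e{30}\Big)>0 .
$$

In case 2, we have $U(v-J)\le e^{-\beta q}U(1-J)$, $e^{-\beta q}\le q^2/2$ and $U(1-J)\ge qe^{\beta q}\ge2/q$. Hence
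$$
B\ge\Big(q-\frac{q^2}2\Big)\frac2q-1=1-q>0 .
$$
In both cases $p\to1$. ∎
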